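# Learning and stabilizing a signalized point-queue network from exit counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a signal controller can learn, and which queues it can stabilize, if it measures no queue length and only counts the vehicles entering a few links. We use a noise-free point-queue model with a known graph, known parameter bounds, and positive demand below the entry capacities. U-turns are excluded, no phase merges two movements, and every non-entry link can be closed by some phase. We show that counters on the exit links determine all saturation flow rates and internal turn ratios exactly in finite time, from any initial state and under unknown time-varying demand. No exit can be left out. Constant demand is recovered as well, and it is stabilized whenever it is feasible. For an arbitrary set of counters and constant demand, the counts reveal exactly the network conditioned on reaching a counter. On an $n\times n$ grid whose initial queues are below a known bound $X$, learning from the $4n$ exits takes $\Theta(n+X)$ steps.

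## I. Introduction

Adaptive signal controllers with throughput guarantees are demanding in their use of sensors. Max-pressure control [2] and proportional allocation [3] read the queues at every intersection. Li and Savla [1] propose a model predictive controller that also learns its model, by steering the queues into regions where single parameters can be read off. It measures every queue at every step, and operation without such measurements is left open there. A queue is harder to measure than a flow, and a city has many more queues than roads leaving it.

Two lines of work infer a network from partial measurements. The first estimates turn ratios from traffic counts. Counts taken phase by phase are used at one intersection in [4], and [5] needs only the exit legs of that intersection. Networks with partial counts are treated in [6]. These estimators take the signal timing as given.

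The second line studies identifiability. For linear networks with a known excitation at every node, [7] shows that all sinks must be measured. The sinks suffice on trees, while other graphs can require interior measurements. Diffuse tomography seeks the transition probabilities of a Markov chain from boundary data, which in general determine only some of them [8]. Jackson networks have recently been inferred from passive end-to-end observations [9].

Our question concerns the exit flows in the model of [1]. They appear in its dynamics, but they are dropped from its state because the queues determine them. Can one instead keep the exit flows and drop the queues? There are several obstacles. Traffic cannot be injected at will, and the demand is unknown. A saturated queue hides what happens upstream. Each intersection must always run some phase, and a phase releases several queues at once.

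The paper makes three contributions under the assumptions of Section II. First, we give an algorithm that learns, in finite time and from any set of counters, the network as seen by the vehicles that will be counted. With a counter on every exit, this is the true network. Thus the parameters sought in [1, Theorem 1] can be obtained with no queue measurement. Second, on a square grid with a known bound on the initial queues, we give a fixed signal program whose length is optimal up to a constant factor. Third, for constant feasible demand, we stabilize every queue whose departures can reach a counter. We also show that one uncounted exit can make stabilization of all queues impossible.

The main tool is a window of three intersections that moves through the network and protects a test packet from all other traffic. We borrow the division of path gains from the argument for trees in [7], and the conditioning from Doob [10]. Stability of a feasible fixed-time plan is known [11], and we include a short proof for the present model. No result of [1] is used in the proofs.

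We write $|\mathcal A|$ for the size of a finite set, $\mathbf 1$ for the vector of ones, and $\|\cdot\|_1,\|\cdot\|_\infty$ for the usual norms. Step $t$ is the transition from time $t$ to time $t+1$.

## II. Problem Formulation

Consider a directed graph whose links $\mathcal L$ are divided into entry links $\mathcal L_{\rm entry}$, internal links $\mathcal L_{\rm int}$, and exit links $\mathcal L_{\rm exit}$. Entry links have no start node and exit links have no end node. A *movement* is a pair $(i,j)$ such that $i$ ends where $j$ starts and some traffic turns from $i$ to $j$. The set $\mathcal M$ of movements is known. A *walk* is a sequence of links whose consecutive pairs are movements. Every link is assumed to lie on a walk from an entry link to an exit link.

Movement $(i,j)$ has a queue $x_{ij}\ge0$, a saturation flow rate $C_{ij}$, and a turn ratio $R_{ij}$, with $\sum_jR_{ij}=1$ for each non-exit link $i$. A *phase* is a set of movements at one node. A control $u\in\mathcal U$ gives the phases of each node nonnegative shares that sum to one. Let $S_{ij}(u)$ be the total share of the phases containing $(i,j)$. The dynamics of [1], [2] are

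$$
\begin{aligned}
f_{ij}(t)&=\min\{C_{ij}S_{ij}(u(t)),\,x_{ij}(t)\},\\
x_{ij}(t+1)&=x_{ij}(t)-f_{ij}(t)+R_{ij}\,y_i(t).
\end{aligned}\tag{1}
$$

Here $y_i(t)$ is the inflow to link $i$. It is the demand $\lambda_i(t)$ on an entry link, and $\sum_kf_{ki}(t)$ on any other link.

Counters are placed on a nonempty set $\mathcal D\subseteq\mathcal L_{\rm int}\cup\mathcal L_{\rm exit}$. A *controller* chooses $u(t)$ as a deterministic function of the counts $y_d(\tau)$, $d\in\mathcal D$, $\tau<t$. It does not observe $x$ or $\lambda$.

**Assumption 1.**

1. Every movement belongs to some phase.
2. For every non-entry link $j$, some phase at its start node contains no movement into $j$.
3. No phase contains two movements into the same link.
4. For every movement $(i,j)$, the start node of $i$, the end node of $i$, and the end node of $j$ are distinct, as far as they exist.

**Remark 1.** Conditions 1 and 2 are those of [1]. Conditions 3 and 4 are additional, and exclude merging conflicts and U-turns. The standard four-phase plan satisfies conditions 1–3. In that plan, opposite approaches share one phase for through and right-turning traffic and another for left turns. We assume neither an all-red phase nor a phase that serves a single movement.

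**Assumption 2.** The controller knows positive constants $C_{\min},C_{\max},R_{\min},\lambda_{\min}$ and $\gamma\le C_{\min}$ such that

1. $C_{\min}\le C_{ij}\le C_{\max}$ and $R_{ij}\ge R_{\min}$ for all movements;
2. $\lambda_i(t)\ge\lambda_{\min}$ and $R_{ij}\lambda_i(t)\le C_{ij}-\gamma$ for all movements $(i,j)$ with $i\in\mathcal L_{\rm entry}$ and all $t$.

These constants are supplied by the bounds assumed in [1], provided the lower bounds on demand are positive.

For constant demand, let $q$ be the unique solution of

$$
q_i=\lambda_i\quad(i\in\mathcal L_{\rm entry}),\qquad q_j=\sum_iq_iR_{ij}\quad(j\notin\mathcal L_{\rm entry}).\tag{2}
$$

The *load* of a movement is $\rho_{ij}=q_iR_{ij}/C_{ij}$. The demand is *feasible*, written $\lambda\in\Lambda$, if some $u\in\mathcal U$ has $S_{ij}(u)>\rho_{ij}$ for all movements. Outside the closure of $\Lambda$, no controller keeps the queues bounded [2].

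## III. Adaptive Control from Counts

We begin with the quantities that can be learned. Let $h_i$ be the probability that a vehicle entering link $i$ is counted there or later:

$$
h_i=1\ \ (i\in\mathcal D),\qquad h_i=0\ \ (i\in\mathcal L_{\rm exit}\setminus\mathcal D),\qquad h_i=\sum_jR_{ij}h_j\ \ \text{otherwise}.\tag{3}
$$

Call link $j$, and every movement into it, *visible* if $h_j>0$. This means that some walk leads from $j$ to $\mathcal D$, so visibility is known to the controller. The *conditioned network* consists of the visible links and movements, with

$$
\hat C_{ij}=h_jC_{ij},\qquad \hat R_{ij}=\frac{R_{ij}h_j}{h_i},\qquad \hat\lambda_i=h_i\lambda_i,\qquad \hat x_{ij}=h_jx_{ij}.\tag{4}
$$

Algorithm 1, stated in Appendix A, releases a small packet from a chosen queue and escorts it to a counter. One intersection keeps other traffic from following the packet, a second holds it, and a third empties the queue ahead of it. The window then advances by one link. Only three consecutive nodes need to be distinct, so the route may revisit intersections.

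**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\mathcal D$ be arbitrary.

1. For every initial state and demand sequence, Algorithm 1 stops at a time $T\le A(1+\|x(0)\|_\infty)$, where $A$ depends only on the graph, the phases, and the constants in Assumption 2. It returns $\hat C_{ij}$ for all visible movements, and $\hat R_{ij}$ for those with $i\in\mathcal L_{\rm int}$. If the demand is constant, it also returns $\hat\lambda_i$ and $\hat R_{ij}$ on the visible entry links.
2. Two networks with the same graph, phases, $\hat C$, $\hat R$, $\hat\lambda(\cdot)$ and $\hat x(0)$ produce the same counts under every controller.
3. If $\mathcal D\supseteq\mathcal L_{\rm exit}$, every movement is visible and $(\hat C,\hat R,\hat\lambda)=(C,R,\lambda)$. If an exit link is not in $\mathcal D$, the counts do not depend on the saturation flow rates of the movements into it.

**Remark 2.** For constant demand, parts 1 and 2 say that $(\hat C,\hat R,\hat\lambda)$ is precisely what the counts reveal about $(C,R,\lambda)$. By part 3, the exit links form the unique minimal set of counters that reveals all parameters.

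**Remark 3.** Condition 3 of Assumption 1 cannot simply be dropped. Suppose that two entry links lead only into a common exit and are served by the same phases. If their rates, demands and initial queues are all in the ratio $(1+\eta):(1-\eta)$ with fixed sums, the counts do not depend on $\eta$.

Our bound on $A$ is exponential in the size of the network. Appendix C shows that this is unavoidable in general if the demand is to be learned. On grids, many packets can be handled together. The *$n\times n$ grid*, $n\ge2$, has $n^2$ four-way intersections, two-way streets, and left, through and right movements on every approach. It has $12n^2$ queues and $4n$ exits.

**Theorem 2.** Consider the $n\times n$ grid with $\mathcal D=\mathcal L_{\rm exit}$. Let Assumptions 1 and 2 hold, and let a bound $X\ge\|x(0)\|_\infty$ be known.

1. There is an open-loop signal program of length at most $A'(n+X/C_{\max})$ whose counts determine all saturation flow rates and all internal turn ratios. If the demand is constant, they also determine $\lambda$ and the entry turn ratios. The constant $A'$ depends only on $C_{\max}/\gamma$ and $R_{\min}$.
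2. If $C_{\min}<C_{\max}$, every controller that determines $C$ for all such instances needs more than $\max\{n/2,\,X/C_{\max}\}$ steps on some instance.

We next turn to stabilization. The factors $h_j$ cancel in the loads, so the conditioned network gives the true load $\rho_{ij}$ of each visible movement. After Algorithm 1 stops, the controller applies a constant solution of the linear program

$$
u^*\in\arg\max_{u\in\mathcal U}\ \min_{(i,j)\ \rm visible}\big(S_{ij}(u)-\rho_{ij}\big).\tag{5}
$$

**Theorem 3.** Let Assumptions 1 and 2 hold with constant demand $\lambda\in\Lambda$.

1. Under Algorithm 1 followed by (5), each visible queue $x_{ij}(t)$ converges to $q_iR_{ij}$. There are $K,\delta,b>0$, independent of $x(0)$, such that
$$
\sum_{(i,j)\ \rm visible}x_{ij}(t)\le\max\{K\|x(0)\|_1-\delta t,\,0\}+b,\qquad t\ge0.\tag{6}
$$
In particular, exit counts suffice to stabilize all queues.
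2. Suppose that an exit link outside $\mathcal D$ receives at least two movements. Then there are two networks with the given graph and phases, with feasible demand and common constants in Assumption 2, such that every controller has unbounded queues on at least one of them.

**Remark 4.** Inequality (6) is a practical stability bound of the kind considered in [1]. On a grid, a walk leads from every internal link to every exit. Hence *one* exit counter gives the loads of all movements except those into the other exits, and it stabilizes their queues, however large the grid is.

## IV. Numerical Example

We illustrate the formulas by hand on the 24-link network of [1], which is the grid with $n=2$. The left, through and right movements have saturation flow rates $1.5$, $1.6$ and $1.7$. Their turn ratios are $0.17$, $0.33$ and $0.5$ on internal links, and $1/3$ on entry links. Every entry link has demand $0.93$.

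First, count all exits and send each packet straight on. A packet entering an internal link is reduced by the unknown factor $0.33$, so a through movement from an entry link appears to have rate $0.528$. A clockwise internal link appears to have turn ratios $17/33$, $1$ and $0.5$, and only its right turn stays in the network. Conservation of vehicles, in the form (9) below, gives $g=17/33+1+0.5g$. Hence $g=100/33$, and the corrected rate is $0.528g=1.6$.

Now count only the exit straight ahead of one clockwise link. On that link $h=0.33+0.5^4h$, so $h=0.352$. The right turn into it has true rate $1.7$ and true flow $0.62$. The controller learns $0.5984$ and $0.21824$ instead. Their quotient is the true load, about $0.365$.

## V. Conclusions

In the noise-free point-queue model, and under Assumptions 1 and 2, the signals can replace all interior sensors for learning the network and for stabilizing constant demand. The exit counters are necessary and sufficient for learning all parameters, and any other set of counters reveals a conditioned network.

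The construction is centralized, uses unlimited queue storage, and releases packets that are exponentially small in the depth of the network. It should therefore be read as a statement about information, and we make no claim about noisy counters. Open problems include stabilizing time-varying demand from counts, and learning general networks in polynomial time when the demand is feasible.

## References

[1] Z. Li and K. Savla, "Adaptive model predictive control for traffic signal timing with unknown demand and parameters," arXiv:2503.10934, 2025.

[2] P. Varaiya, "Max pressure control of a network of signalized intersections," *Transportation Research Part C*, vol. 36, pp. 177–195, 2013.

[3] G. Nilsson and G. Como, "Generalized proportional allocation policies for robust control of dynamical flow networks," *IEEE Transactions on Automatic Control*, vol. 67, no. 1, pp. 32–47, 2022.

[4] P. B. Mirchandani, S. A. Nobe, and W. W. Wu, "Online turning proportion estimation in real-time traffic-adaptive signal control," *Transportation Research Record*, no. 1748, pp. 80–86, 2001.

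[5] D. Su, R. Horowitz, and X.-Y. Lu, "Real-time estimation of intersection turning proportions from exit counts," *Transportation Research Board Annual Meeting*, 2014.

[6] C.-J. Lan and G. A. Davis, "Real-time estimation of turning movement proportions from partial counts on urban networks," *Transportation Research Part C*, vol. 7, pp. 305–327, 1999.

[7] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Transactions on Automatic Control*, vol. 64, no. 6, 2019.

[8] F. A. Grünbaum, "Diffuse tomography as a source of challenging nonlinear inverse problems for a general class of networks," in *Modern Signal Processing*, MSRI Publications, vol. 46, 2003.

[9] "Inference of Jackson networks from end-to-end data," arXiv:2612.50664.

[10] J. L. Doob, "Conditional Brownian motion and the boundary limits of harmonic functions," *Bulletin de la Société Mathématique de France*, vol. 85, pp. 431–458, 1957.

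[11] A. Muralidharan, R. Pedarsani, and P. Varaiya, "Analysis of fixed-time control," *Transportation Research Part B*, vol. 73, pp. 81–90, 2015.

## Appendix

### A. Algorithm

We use two commands. Both are executed by the start node of link $j$.

- $\mathrm{close}(j)$ runs a phase with no movement into $j$. It is void if $j$ is an entry link.
- $\mathrm{open}(i,j;s)$ gives share $s$ to a phase containing $(i,j)$, and share $1-s$ to the phase used by $\mathrm{close}(j)$. We omit $s$ when $s=1$.

Under the second command, Assumption 1 gives $S_{ij}=s$ and $S_{kj}=0$ for all $k\ne i$. Nodes without a command use equal shares. A *block* starting at time $t\ge1$ consists of

$$N(t)=\lceil 2C_{\max}t/\gamma\rceil$$

consecutive steps.

Let $p\ge2$ be the largest number of phases at a node. The *depth* of a movement is the least number of movements in a walk that starts on an entry link and ends with that movement. Let $m$ be the largest depth, and put

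$$
\mu=\min\{\lambda_{\min},\,C_{\min}/p\},\qquad \varepsilon=R_{\min}^m\,\mu/C_{\max}.
$$

Note that $\varepsilon C_{\max}\le C_{\min}/2$. To *load* the network is to use equal shares at all nodes for $m$ steps.

**Probe along a walk $(i_0,\dots,i_r)$ with $i_r\in\mathcal D$.** For $l=1,\dots,r$:

- (a) If $l<r$, apply $\mathrm{close}(i_{l-1})$, $\mathrm{close}(i_l)$ and $\mathrm{open}(i_l,i_{l+1})$ for a block.
- (b) Apply $\mathrm{close}(i_{l-1})$, $\mathrm{open}(i_{l-1},i_l)$ and, if $l<r$, $\mathrm{close}(i_{l+1})$ for a block.

The probe returns the total count on $i_r$ during the last part (b). The first part (b) is called the *release*. This defines a *long* probe. In a *short* probe, the release lasts one step and uses $\mathrm{open}(i_0,i_1;\varepsilon)$. By condition 4 of Assumption 1, simultaneous commands go to different nodes.

For each visible non-entry link $j$, fix a shortest walk $w_j$ from $j$ to $\mathcal D$. It is the single link $j$ if $j\in\mathcal D$. Let $\pi_j>0$ be the unknown product of the turn ratios along $w_j$, with $\pi_j=1$ on $\mathcal D$. The probes will measure

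$$
C^\circ_{ij}=C_{ij}\pi_j,\qquad R^\circ_{ij}=R_{ij}\pi_j/\pi_i,\qquad a^\circ_{ij}=R_{ij}\lambda_i\pi_j.\tag{7}
$$

**Algorithm 1.**

1. For each visible $(i,j)$, in order of increasing length of $w_j$:
   - Load, run a short probe along $(i,w_j)$, and divide its result by $\varepsilon$ to get $C^\circ_{ij}$.
   - Repeat long probes along $(i,w_j)$ until one returns less than $NC^\circ_{ij}$, where $N$ is the length of its release.
2. For each visible $(i,j)$ with $i\in\mathcal L_{\rm int}$, choose a movement $(k,i)$. Load, run a short probe along $(k,i,w_j)$, and divide its result by $\varepsilon C^\circ_{ki}$ to get $R^\circ_{ij}$.
3. (For constant demand.) For each visible $(i,j)$ with $i\in\mathcal L_{\rm entry}$, apply $\mathrm{open}(i,j)$ for a block and then run a long probe along $(i,w_j)$. Set
$$
a^\circ_{ij}=\frac{\text{result of the probe}}{\text{number of steps from its start to the end of its release}}.\tag{8}
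$$
4. Solve the linear system
$$
g_i=1\quad(i\in\mathcal D),\qquad g_i=\sum_{j\ \rm visible}R^\circ_{ij}g_j\quad(i\in\mathcal L_{\rm int}\setminus\mathcal D\text{ visible}).\tag{9}
$$
5. Return $\hat C_{ij}=C^\circ_{ij}g_j$, and $\hat R_{ij}=R^\circ_{ij}g_j/g_i$ for internal $i$. If line 3 was run, also return $\hat\lambda_i=\sum_ja^\circ_{ij}g_j$ and $\hat R_{ij}=a^\circ_{ij}g_j/\hat\lambda_i$ for entry links $i$.

### B. Probing lemmas

By condition 3 of Assumption 1, $\sum_kS_{ki}(u)\le1$ for every non-entry link $i$. Together with Assumption 2, this gives

$$
x_{ij}(t+1)\le x_{ij}(t)+C_{\max}\qquad\text{for all }(i,j)\in\mathcal M.\tag{10}
$$

Call a movement *tame* at time $t$ if $x_{ij}(t)<2C_{\max}t$. By (10), a tame movement stays tame, and all movements are tame for $t>\|x(0)\|_\infty/C_{\max}$. The controller does not know when this time is reached. The repeated probes in line 1 will certify tameness for one movement at a time.

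**Lemma 1.** After loading, every queue is at least $\varepsilon C_{\max}$.

*Proof.* We claim that a queue of depth $d$ is at least $R_{\min}^d\mu$ after $d$ or more steps of loading. For $d=1$, the arrivals in one step suffice. If $x_{ki}\ge R_{\min}^d\mu$, then $S_{ki}\ge1/p$ gives $f_{ki}\ge R_{\min}^d\mu$. Every queue on link $i$ is then at least $R_{\min}^{d+1}\mu$ at the next time. ∎

**Lemma 2.** Let $(i,j)$ be tame, and apply $\mathrm{close}(i)$ and $\mathrm{open}(i,j)$ for a block. Then $f_{ij}<C_{ij}$ in some step of the block. At its end, $x_{ij}=0$ if $i$ is internal, and $x_{ij}=R_{ij}\lambda_i$ if $i$ is an entry link and the demand is constant.

*Proof.* In each step with $f_{ij}=C_{ij}$, the queue falls by at least $\gamma$. This cannot happen in all $N(t)$ steps, because $x_{ij}(t)<2C_{\max}t\le\gamma N(t)$. So in some step $x_{ij}<C_{ij}$, and the queue is discharged completely. After that step it consists of one step's arrivals, which are again less than $C_{ij}$. This persists to the end of the block. The arrivals are zero if $i$ is internal. ∎

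**Lemma 3.** Suppose that the movements $(i_l,i_{l+1})$, $1\le l<r$, are tame when a probe starts. The probe does not serve $(i_0,i_1)$ before the release. If $Q$ is the amount that this movement discharges during the release, the probe returns

$$Q\prod_{l=1}^{r-1}R_{i_li_{l+1}}.$$

This holds whatever the nodes without a command do.

*Proof.* The first claim holds because $i_1$ is closed in the first part (a). Let $Q_l$ be the discharge of $(i_{l-1},i_l)$ in part (b) of stage $l$, so that $Q_1=Q$. Fix $l<r$, and follow the queue of $(i_l,i_{l+1})$.

Link $i_l$ is internal, so part (a) of stage $l$ empties this queue by Lemma 2. In part (b) the queue is not served, since $i_{l+1}$ is closed, and link $i_l$ is fed only by $(i_{l-1},i_l)$. The queue therefore ends stage $l$ with exactly $R_{i_li_{l+1}}Q_l$.

Throughout stage $l+1$, link $i_l$ is closed, so the queue has no arrivals. It is not served in part (a), and part (b) empties it by Lemma 2. Hence $Q_{l+1}=R_{i_li_{l+1}}Q_l$.

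In the last part (b), link $i_r$ is fed only by $(i_{r-1},i_r)$, so its total count is $Q_r$. ∎

### C. Proof of Theorem 1

*1) Correctness.* We show by induction along line 1 that $C^\circ_{ij}$ is measured correctly, and that $(i,j)$ is tame when its loop ends. Each movement of $w_j$ leads into a link that is closer to $\mathcal D$ than $j$. It has therefore been processed already and is tame, so Lemma 3 applies.

By Lemmas 1 and 3, the short probe releases $\varepsilon C_{ij}$ and returns $\varepsilon C_{ij}\pi_j$. A long probe returns $Q\pi_j$, which is less than $NC^\circ_{ij}$ exactly when $x_{ij}(\tau)<C_{ij}$ in some step $\tau$ of the release. Since $\tau\ge1$, this inequality makes $(i,j)$ tame. Conversely, if $(i,j)$ is tame at the start of the release, Lemma 2 shows that the loop ends.

After line 1, all visible movements are tame. The probe in line 2 returns

$$\varepsilon C_{ki}R_{ij}\pi_j=\varepsilon C^\circ_{ki}R^\circ_{ij}.$$

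In line 3, Lemma 2 shows that $x_{ij}=R_{ij}\lambda_i$ both at the start of the probe and at the end of its release. The amount released thus equals the arrivals between these two times. So (8) agrees with (7).

A vector $g$ solves (9) if and only if $(\pi_ig_i)$ solves (3) on the visible non-entry links, with value zero on the invisible links. Every link leads to an exit, so the matrix of turn ratios between internal links has spectral radius less than one. The solution is therefore unique, and $g_i=h_i/\pi_i$. Substituting it into line 5 gives (4). For an entry link, this uses $\sum_jR_{ij}h_j=h_i$.

*2) Termination time.* Let $t^*=\|x(0)\|_\infty/C_{\max}$. A long probe in line 1 whose release starts after $t^*$ ends its loop. Hence, after time $t^*$, the algorithm finishes its current operation and runs at most $3|\mathcal M|$ further probes. Each has $O(|\mathcal L|)$ blocks and is preceded by at most one loading or one block.

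A block multiplies the current time by at most $2+2C_{\max}/\gamma$. Each loading after the first at most doubles it. Therefore

$$
T\le(2+2C_{\max}/\gamma)^{O(|\mathcal M||\mathcal L|)}\,(1+t^*),
$$

which proves part 1.

*3) What cannot be learned.* Put $\hat f_{ij}=h_jf_{ij}$ and $\hat y_i=h_iy_i$. Multiplying (1) by $h_j>0$ gives

$$
\hat f_{ij}=\min\{\hat C_{ij}S_{ij}(u),\hat x_{ij}\},\qquad \hat x_{ij}(t+1)=\hat x_{ij}(t)-\hat f_{ij}(t)+\hat R_{ij}\hat y_i(t).
$$

Here $\hat y_i=\hat\lambda_i$ on entry links and $\hat y_i=\sum_k\hat f_{ki}$ on other links. If $(i,j)$ is visible, then so are $i$ and all movements into $i$. These equations thus form a closed system, and $\hat y_d=y_d$ on $\mathcal D$. Induction on $t$ shows that the two networks in part 2 have the same controls and counts.

If all exits are counted, then $h=\mathbf 1$ solves (3). A movement into an uncounted exit is invisible, and its rate does not occur in the closed system. This proves part 3. ∎

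*4) Exponential time can be necessary.* Take one node with $k\ge2$ entry links, each with its own counted exit and its own phase. Let every rate and initial queue be $1$, let every demand be $1/2$, and let $\gamma<1/2$.

If some queue never falls below its offered service, a slightly larger demand for it gives the same counts. To learn the demand, each queue $l$ must therefore fall below its offered service in some step. If that step ends at time $t_l$, the queue has received more than $t_l/2$ units of green by then.

Order these times increasingly. Then $t_l>\frac12(t_1+\dots+t_l)$, so $t_l>t_1+\dots+t_{l-1}$ and $t_k\ge2^{k-1}$. The demand in this example satisfies Assumption 2 but is infeasible.

### D. Proof of Theorem 2

A *corridor* is a straight walk $\ell_0,\dots,\ell_n$ from an entry link to an exit link. Each link lies on one corridor, so $m\le n$. The $n$ corridors with a given direction have no node in common.

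In this section, $w_j$ is the straight walk from $j$ to an exit, and $\pi_j$ and (7) are defined accordingly. Lines 4 and 5 of Algorithm 1 remain valid, because their proof did not use that $w_j$ is shortest. It thus suffices to measure the quantities (7).

For $1\le c<n$, let $z_c=x_{\ell_c\ell_{c+1}}$ and $\theta_c=R_{\ell_c\ell_{c+1}}\le1-R_{\min}$. To *run* a corridor is to apply $\mathrm{close}(\ell_1)$ and $\mathrm{open}(\ell_c,\ell_{c+1})$ for $1\le c<n$. This serves neither $(\ell_0,\ell_1)$ nor any turn into the corridor.

**Lemma 4.**

1. (*Flush.*) If all $z_c\le B$, then running the corridor for $n+\lceil B/(R_{\min}C_{\min})\rceil$ steps makes all $z_c$ zero.
2. (*Scan.*) If all $z_c\le C_{\min}$, then running it for $n-1$ steps gives the exit counts $z_c\pi_{\ell_{c+1}}$ for $c=n-1,\dots,1$, where $z_c$ are the values before the run.

*Proof.* Put $W_0=0$ and $W_c=z_c+\theta_cW_{c-1}$. Initially, $W_c\le B/R_{\min}\le C_{\min}J$, where $J=\lceil B/(R_{\min}C_{\min})\rceil$. By (1) and induction on $c$, one step changes $W_c$ to

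$$
W_c-\min\{z_c,C_{\ell_c\ell_{c+1}}\}=\max\{W_c-C_{\ell_c\ell_{c+1}},\ \theta_cW_{c-1}\}.
$$

Induction on $k$ now gives $W_c\le C_{\min}\max\{J+c-k,0\}$ after $k$ steps. This proves part 1.

In part 2, every through queue is discharged completely in every step. Each packet thus advances by one link per step, and is multiplied by the through ratios on its way. ∎

Suppose that a corridor has been flushed, and that amounts $Q_c\le C_{\min}$ enter the links $\ell_c$, $1\le c\le n$, in a single step. The count in that step and a subsequent scan then give every $Q_c\pi_{\ell_c}$ separately. We call this *reading* the corridor.

The program first waits until $t_0=n+\lceil X/C_{\max}\rceil$. From then on, all movements are tame, and a flush starting at time $t$ may use $B=2C_{\max}t$. The program continues with the following rounds.

*1) Rates of turns.* Fix a direction and a turn type, left or right. For each corridor with that direction, let $(i_c,\ell_c)$, $1\le c\le n$, be the turns of that type into it. Load, and flush these corridors. Then apply $\mathrm{open}(i_c,\ell_c;\varepsilon)$ at all nodes for one step.

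These turns have not been served since loading, so $Q_c=\varepsilon C_{i_c\ell_c}$. Reading the corridors gives every $C^\circ_{i_c\ell_c}$. This takes 8 rounds.

*2) Rates of through movements.* For each direction, repeat one of the rounds above, with an extra step just before the scan. In this step, apply $\mathrm{open}(\ell_{c-1},\ell_c;\varepsilon')$ for $1\le c\le n$, where $\varepsilon'=\varepsilon R_{\min}C_{\min}/C_{\max}$.

Before this step, each $z_c$ is at least $R_{\min}\varepsilon C_{\min}=\varepsilon'C_{\max}$. So is the entry queue of $(\ell_0,\ell_1)$, by Lemma 1. Each through movement thus discharges exactly $\varepsilon'$ times its rate. The count in this step is $\varepsilon'C^\circ_{\ell_{n-1}\ell_n}$, and afterwards

$$
z_c=\theta_c\big(\varepsilon C_{i_c\ell_c}+\varepsilon'C_{\ell_{c-1}\ell_c}\big)-\varepsilon'C_{\ell_c\ell_{c+1}}\le2\varepsilon C_{\max}\le C_{\min}.
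$$

The scan gives

$$\varepsilon C^\circ_{i_c\ell_c}+\varepsilon'\big(C^\circ_{\ell_{c-1}\ell_c}-C^\circ_{\ell_c\ell_{c+1}}\big),\qquad 1\le c<n.$$

All through rates $C^\circ$ follow by back substitution. This takes 4 rounds.

*3) Internal turn ratios.* Through movements have $R^\circ=1$ by the choice of $\pi$. For the turns, fix a direction, a turn type, and a parity. Use the corridors with that direction whose street number has that parity and whose links $i_c$ are internal.

The start nodes of these links $i_c$ are distinct and lie on streets of the other parity. They can therefore be commanded independently of the corridors. Choose movements $(k_c,i_c)$. Load, and then keep every $i_c$ closed except in the third operation below.

- Apply $\mathrm{open}(i_c,\ell_c)$ for a block, which empties these turning queues.
- Flush the corridors.
- For one step, apply $\mathrm{close}(\ell_c)$ and $\mathrm{open}(k_c,i_c;\varepsilon)$.
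- For one step, apply $\mathrm{open}(i_c,\ell_c)$, and read the corridors.

The movement $(k_c,i_c)$ is not served between the loading and the third operation. That operation therefore leaves exactly $\varepsilon C_{k_ci_c}R_{i_c\ell_c}\le C_{\min}$ in the turning queue, all of which enters $\ell_c$ in the next step. The reading is $\varepsilon C^\circ_{k_ci_c}R^\circ_{i_c\ell_c}$. This takes 16 rounds, after which (9) gives all of $C$ and all internal turn ratios.

*4) Constant demand.* For each direction, apply $\mathrm{open}(\ell_0,\ell_1)$ for a block and flush the corridors. Then run them for a second block with $\mathrm{close}(\ell_1)$ replaced by $\mathrm{open}(\ell_0,\ell_1)$, and flush again.

By Lemma 2, the amount $Q$ released in the second block is $R_{\ell_0\ell_1}\lambda_{\ell_0}$ times the number of steps between the ends of the two blocks. The queues $z_c$ are empty before the second block and after the last flush. The exit counts in between thus sum to $Q\pi_{\ell_1}$, which determines $R_{\ell_0\ell_1}\lambda_{\ell_0}$.

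A turn $(i,j)$ from an entry link either exits at once or runs along the boundary to a node with an exit link $e$. Apply line 3 of Algorithm 1 to the walk $(i,j)$ or $(i,j,e)$, respectively. Since $R_{je}$ is known, this gives $R_{ij}\lambda_i$. Each such walk uses at most two nodes, and each node is used by a bounded number of them. They can thus be split into a bounded number of node-disjoint families, each probed in parallel. Summing $R_{ij}\lambda_i$ over $j$ gives $\lambda_i$, and then $R_{ij}$.

*5) Length.* The program contains a bounded number of loadings, blocks, flushes, scans and single steps, and none depends on the counts. Since $t\ge n$ and $\gamma\le C_{\min}$, each multiplies the current time by at most a constant depending on $C_{\max}/\gamma$ and $R_{\min}$. This proves part 1.

*6) Lower bound.* Start all queues at $X$. Take two instances that differ only in one rate $C_{ij}$, where $i$ and $j$ are internal and $j$ ends at a central node. The controller applies the same controls to both as long as their counts agree.

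Apart from $f_{ij}$ itself, the flows at nodes at distance $d$ from that central node agree in steps $0,\dots,d$, by induction on time. The boundary is at distance $\lceil n/2\rceil-1$, so the first $\lceil n/2\rceil$ vectors of exit counts agree.

Also, in the first $\lfloor X/C_{\max}\rfloor$ steps every queue is at least $C_{\max}$. The count on each exit $e$ is then $\sum_kC_{ke}S_{ke}(u)$, which is the same in both instances. The controller therefore needs more than $\max\{n/2,X/C_{\max}\}$ steps. ∎

### E. Proof of Theorem 3

*1) Stabilization.* The vector $\hat q_i=h_iq_i$ is the unique solution of (2) for the conditioned network, and $\hat q_i\hat R_{ij}/\hat C_{ij}=\rho_{ij}$. So (5) can be formed from the output of Algorithm 1. Its optimal value is positive because $\lambda\in\Lambda$.

Index vectors by the visible movements $e=(i,j)$, and put

$$
x^*_e=q_iR_{ij},\qquad \delta_e=C_eS_e(u^*)-x^*_e>0,\qquad \delta=\min_e\delta_e.
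$$

Let $P$ have entry $R_{ij}$ in row $(k,i)$ and column $(i,j)$, and zeros elsewhere. Its spectral radius is less than one. Hence $v=(I-P)^{-1}\mathbf 1\ge\mathbf 1$, and we write $\bar v=\|v\|_\infty$.

For $t\ge T$, put $\xi=x-x^*$ and $\varphi_e=f_e-x_e^*=\min\{\delta_e,\xi_e\}$. Equations (1) and (2) give

$$\xi(t+1)=\xi-\varphi+P^\top\varphi.$$

Since $|\xi_e-\varphi_e|=|\xi_e|-|\varphi_e|$ and $v-Pv=\mathbf 1$, the function $V=\sum_ev_e|x_e-x_e^*|$ satisfies

$$
V(t+1)\le V(t)-\|\varphi\|_1\le V(t)-\min\{\delta,\ V(t)/\bar v\}.\tag{11}
$$

Thus $V(t)\to0$, which proves convergence.

By (10) and the bound on $T$ in Theorem 1, there is a $K$ such that $V(t)+\delta t\le K(1+\|x(0)\|_1)$ for $t\le T$. Induction with (11) then gives

$$
V(t)\le\max\{K(1+\|x(0)\|_1)-\delta t,\ \delta\bar v\}\qquad\text{for all }t.
$$

This implies (6) with $b=K+\delta\bar v+\|x^*\|_1$.

*2) Necessity.* Let $e_1,e_2$ be two movements into the uncounted exit. Fix any turn ratios and any positive constant demand. In network $l\in\{1,2\}$, choose the saturation flow rates so that $e_l$ has load $2/3$ and every other movement has load $1/(8p)$. All loads are below one, so Assumption 2 holds for both networks with common constants.

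The demand is feasible in network $l$. To see this, give share $3/4$ to a phase containing $e_l$, divide the remaining quarter equally among all phases of that node, and use equal shares elsewhere.

The two networks differ only in the rates of invisible movements. From a common initial state, any controller therefore applies the same controls to both, by Theorem 1. If the queues in network $l$ are bounded, summing (1) over time shows that the average flow of each movement $(i,j)$ converges to $q_iR_{ij}$. Consequently

$$
\liminf_{t\to\infty}\frac1t\sum_{\tau<t}S_{e_l}(u(\tau))\ge\frac23 .
$$

This cannot hold for both $l=1$ and $l=2$, because $S_{e_1}+S_{e_2}\le1$ by condition 3 of Assumption 1. ∎
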